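# A SHORT PROOF OF LINEAR UNBIASEDNESS FOR CORRECTED ESTIMATORS OF CONDITIONAL MOMENT FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Müller's limit theorem for bias-corrected local linear estimators of smooth functionals of conditional moments. After the predictor is rescaled, one characteristic function yields the joint limit of all sums in the normal equations, and the theorem follows by solving a triangular system. The kernel and bandwidth conditions are the original ones, including undersmoothing. Less local smoothness is required, and responses may be unbounded if the relevant conditional second moments are continuous. We add one condition on remote observations, which is automatic for compactly supported kernels. An example shows that the original statement is false without a condition of this kind.

Key words: Asymptotic normality; Bias correction; Characteristic function; Covariance function; Local linear fitting; Moment functional; Nonparametric regression.

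## 1. Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)$ with a real predictor $X$ and a response $Y\in\Re^p$. For multi-indices $\alpha_1,\dots,\alpha_k$, collect the corresponding monomials and their conditional means in the vectors

$$Z=z(Y)=(Y^{\alpha_1},\dots,Y^{\alpha_k})^\top,\qquad \mu(t)=E(Z\mid X=t).$$

Given a smooth real function $G$ and a point $x$, the quantity to be estimated is

$$g(x)=G\{\mu(x)\}.\tag{1}$$

**Example 1:** *Conditional Variance Function.* Take $Z=(Y^2,Y)^\top$ and $G(z)=z_1-z_2^2$.

**Example 2:** *Conditional Covariance Function.* For a response with coordinates $Y_{(1)},Y_{(2)}$, take $Z=(Y_{(1)}Y_{(2)},Y_{(1)},Y_{(2)})^\top$ and $G(z)=z_1-z_2z_3$.

Conditional skewness and correlation also have the form (1) wherever the conditional variances are positive.

Müller (2007) observed that inserting a local linear estimate of $\mu$ into $G$ can produce an asymptotic bias even when $g$ is linear. His main result, Theorem 2 of that paper, says that a correction built from the fitted slopes turns the bias into a fixed multiple of $g^{(2)}(x)$ and leaves the variance unchanged. He calls such an estimator *linearly unbiased*.

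His proof imports two results of Bhattacharya and Müller (1993): a limit theorem for functions of kernel averages and a result on the fitted slope. The first is applied to three auxiliary functions, and the local variance of the predictors is treated through a further limit theorem for a quotient type variance estimator.

Another route is the usual theory of local linear fitting [Fan and Gijbels (1996); see Gajardo and Müller (2021, Appendix A.3) for compactly supported kernels, and Hallin, Lu and Tran (2004) for dependent data]. There one proves separately a law of large numbers for the design matrix, a bias expansion, a variance formula and a triangular array central limit theorem. The resulting joint limit of intercept and slope involves $\int u^2K^2(u)\,du$, which can be infinite for the kernels $K$ that Müller admits.

Our proof measures $X-x$ in units of $(nb^5)^{1/4}$ instead of the bandwidth $b$. On this scale only one of the five sums in the normal equations remains random in the limit. A single majorant, $K^2(u)+u^2K(u)$, controls their joint characteristic function, and its integrability is precisely what the kernel condition provides. We therefore need no separate laws of large numbers, no variance calculations for the individual sums, no Lindeberg or Lyapunov verification, and no limit distribution for the slope. No result from the smoothing literature is used.

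Several ingredients are borrowed. Subtracting the tangent line in the normal equations is standard [Hallin, Lu and Tran (2004), eqs. (2.5) and (2.6)]. Müller (2007, Section 6.3) already obtains a limit in probability as a normal limit with variance zero. The expansion of the characteristic function is the one from the classical central limit theorem [Billingsley (1995), Sections 26 and 27]. What we contribute is the choice of scale and the majorant, which let that expansion treat all the sums at once.

Section 2 introduces the estimators and rescales the normal equations. The theorems are stated in Section 3. They include a tail condition that is absent from the original list of assumptions, and Section 4 shows that it is mild and cannot be omitted. Section 5 contains the assumptions and the proofs.

## 2. Preliminaries on local linear estimators

For a bandwidth $b=b_n$ and a kernel $K$, put

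$$U=(X-x)/b,\qquad w_i=(nb)^{-1}K(U_i).$$

A subscript $i$ denotes evaluation at the $i$-th observation. Müller writes $K(-U_i)$, but reflecting the kernel changes neither the assumptions nor the constants below.

The local intercept $\hat\mu$ and slope $\hat\delta$ are the vectors $a_0,a_1\in\Re^k$ that minimize

$$\sum_i w_i\,|Z_i-a_0-a_1(X_i-x)|^2.\tag{2}$$

The weighted variance of the predictors is

$$s_x^2=\frac{\sum_i w_i(X_i-x)^2}{\sum_i w_i}-\left\{\frac{\sum_i w_i(X_i-x)}{\sum_i w_i}\right\}^2.$$

The plug-in estimator and Müller's corrected estimator are

$$\hat g(x)=G(\hat\mu),\qquad \hat g^*(x)=\hat g(x)+\hat\Delta,\qquad \hat\Delta=\tfrac12\,s_x^2\;\hat\delta^\top\nabla^2G(\hat\mu)\,\hat\delta.\tag{3}$$

They may be given any value on the event where they are undefined. The proof shows that the probability of this event tends to zero.

Now set

$$r=(nb)^{1/2},\qquad \tau=br^{1/2}=(nb^5)^{1/4},$$

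and define the rescaled predictor and the residual from the tangent line by

$$T=\frac{X-x}{\tau}=\frac{U}{r^{1/2}},\qquad R=Z-\mu(x)-\mu^{(1)}(x)(X-x).$$

For a function $H$ of one observation, write $S(H)=r\sum_i w_iH_i$. In terms of the scaled errors

$$A=r\{\hat\mu-\mu(x)\},\qquad L=\tau\{\hat\delta-\mu^{(1)}(x)\},$$

the fitted residuals in (2) are $R_i-A/r-LT_i$. The normal equations are therefore

$$\begin{aligned}S(1/r)\,A+S(T)\,L&=S(R),\\ r^{-1}S(T)\,A+S(T^2)\,L&=S(TR).\end{aligned}\tag{4}$$

Since $S(1/r)=\sum_iw_i$ and $r/\tau^2=b^{-2}$, their determinant is

$$D=S(1/r)S(T^2)-r^{-1}S(T)^2=S(1/r)^2\,s_x^2/b^2.\tag{5}$$

## 3. Main results on plug-in and corrected estimators

Conditions (A1)–(A6) are listed in Section 5.1. The first five concern local smoothness, moments, the bandwidth and the kernel, and include $nb^5\to d^2$ for some $d\ge0$. Condition (A6) is the tail condition

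$$b^{-2}\sum_{i:\,|X_i-x|>\eta}w_i\,(X_i-x)^2(1+|Z_i|)\xrightarrow{p}0\qquad\text{for every }\eta>0.\tag{6}$$

Let $f_X$ be the density of $X$ near $x$, and put

$$f_0=f_X(x),\qquad \kappa=\int u^2K(u)\,du,\qquad c_B=\tfrac12d\kappa,\qquad c_V=\int K^2(u)\,du.$$

Write $\gamma=\nabla G\{\mu(x)\}$ and $\Sigma=\operatorname{cov}(Z\mid X=x)$. With $\mu_\alpha(x)=E(Y^\alpha\mid X=x)$, the entries of $\Sigma$ are $\mu_{\alpha_l+\alpha_m}(x)-\mu_{\alpha_l}(x)\mu_{\alpha_m}(x)$. Normal distributions are allowed to be degenerate. The theorems are numbered as in Müller (2007).

**Theorem 1:** *Under (A1)–(A6),*

$$(nb)^{1/2}\{\hat g(x)-g(x)\}\xrightarrow{\mathcal L}\mathcal N\big(c_B\,\gamma^\top\mu^{(2)}(x),\,V\big),\qquad V=\frac{c_V}{f_0}\,\gamma^\top\Sigma\gamma.$$

By the chain rule,

$$g^{(2)}(x)=\gamma^\top\mu^{(2)}(x)+\mu^{(1)}(x)^\top\nabla^2G\{\mu(x)\}\,\mu^{(1)}(x).\tag{7}$$

The bias in Theorem 1 contains only the first of these two terms. The main theorem says that $\hat\Delta$ supplies the second.

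**Theorem 2:** *Under (A1)–(A6), with the same $V$,*

$$(nb)^{1/2}\{\hat g^*(x)-g(x)\}\xrightarrow{\mathcal L}\mathcal N\big(c_B\,g^{(2)}(x),\,V\big).$$

In Example 2, with subscripts denoting coordinates, the corrected estimator is $\hat\mu_1-\hat\mu_2\hat\mu_3-s_x^2\hat\delta_2\hat\delta_3$. Its asymptotic variance is $c_V/f_0$ times the variance of $\{Y_{(1)}-\mu_2(x)\}\{Y_{(2)}-\mu_3(x)\}$ given $X=x$.

## 4. Remote observations and a counterexample

This section concerns only the scope of (6) and is not used in the proofs of the theorems.

Under the bandwidth and kernel conditions (A4) and (A5), each of the following implies (6):

- (a) $K$ has compact support.
- (b) $|u|^3K(u)\to0$ as $|u|\to\infty$, and $E|Z|<\infty$.
- (c) $X$ has a density on $\Re$, and $f_X(t)\,E(1+|Z|\mid X=t)$ is bounded.

In case (a), the sum in (6) vanishes for small $b$. In the other cases, apply Markov's inequality to the left side of (6), whose expectation is

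$$E\big[b^{-1}U^2K(U)(1+|Z|)\,;\ |U|>\eta/b\big].$$

In case (b), use $b^{-1}<|U|/\eta$, as in Parzen (1962), to bound this by $\eta^{-1}E(1+|Z|)\sup_{|u|>\eta/b}|u|^3K(u)$. In case (c), it is at most a constant times $\int_{|u|>\eta/b}u^2K(u)\,du$. Both bounds tend to zero.

The kernel requirement in (b) holds for every kernel in (A5) with monotone tails. Indeed, $\frac7{24}u^3K(u)\le\int_{u/2}^ut^2K(t)\,dt\to0$ as $u\to\infty$, and the left tail is handled in the same way.

Müller's conditions (C1)–(C8) restrict neither the shape of the kernel tails nor the height of $f_X$ away from $x$. This allows the following failure.

**Example 3:** *Inconsistency Without a Tail Condition.* Let $x=0$ and $b=n^{-1/5}$. Let $X$ have density $1/2$ on $[-1/2,1/2]$ and $\frac18(t-1)^{-3/4}$ on $(1,2)$. Put $Z=Y=X+\varepsilon$, where $\varepsilon$ is independent of $X$, has mean zero, and has a smooth compactly supported density. Take $G(z)=z^2$, so that $g(t)=t^2$. Let $K$ be the uniform density on

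$$J=[-1,1]\cup\bigcup_{l\ge1}\{u:\ 2^l\le|u|\le2^l+8^{-l}\}.$$

This kernel is bounded and symmetric and has finite variance. The data are bounded and their density is smooth near $x$. Thus (A1)–(A5) hold, and so do (C1)–(C8), read as in Section 5.1.

Consider $n=32^j$, so that $b=2^{-j}$. The observations with $X_i\in bJ$ receive equal weights, and all others receive weight zero. Writing $|J|$ for the length of $J$, we have for each $0<\eta\le1/2$

$$P(X\in bJ,\ |X|\le\eta)\sim\tfrac12b|J|,\qquad P(X\in bJ,\ X>1)=P(1<X\le1+b^4)=\tfrac12b.$$

Hence the law of $X$ given $X\in bJ$ tends to the Bernoulli law with parameter $\pi=1/(1+|J|)$. The number of observations with positive weight tends to infinity in probability, and given that number they are i.i.d. and bounded. Chebyshev's inequality for their first and second sample moments gives $s_x^2\xrightarrow{p}\pi(1-\pi)$, $\hat\delta\xrightarrow{p}1$ and $\hat\mu\xrightarrow{p}0$. Along this subsequence,

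$$\hat g^*(0)=\hat\mu^2+s_x^2\hat\delta^2\xrightarrow{p}\pi(1-\pi)\ne0=g(0).$$

## 5. Technical details and proofs

### 5.1. *Assumptions and an auxiliary result*

Marginal densities and conditional moments near $x$ are the versions computed from the density $f$ in (A1).

**(A1)** For $t$ in a neighborhood of $x$, the law of $(X,Y)$ has a density $f(t,v)$, which is continuous in $t$ at $x$ for each $v$. The marginal $f_X$ is differentiable at $x$, and $f_0>0$.

**(A2)** The function $q(t)=\int\{1+|z(v)|^2\}f(t,v)\,dv$ is finite near $x$ and continuous at $x$.

**(A3)** $\mu$ is twice differentiable at $x$, and $G$ is twice continuously differentiable near $\mu(x)$.

**(A4)** $b\to0$, $nb\to\infty$ and $nb^5\to d^2$, where $0\le d<\infty$.

**(A5)** $K$ is a probability density with $\int uK(u)\,du=0$, $\kappa<\infty$ and $c_V<\infty$.

**(A6)** The tail condition (6) holds.

Besides the theorems of Lévy and Slutsky, we use dominated convergence in the form given by Pratt (1960):

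*If $\phi_n\to\phi$ and $\Phi_n\to\Phi$ pointwise, $|\phi_n|\le\Phi_n$, and $\int\Phi_n\to\int\Phi<\infty$, then $\int\phi_n\to\int\phi$.*

This is Fatou's lemma applied to $\Phi_n+\Phi-|\phi_n-\phi|$.

Müller's conditions imply (A1)–(A5). His (C1) and (C3) give (A1), the smoothness of $G$ and of the moment functions in (C4) gives (A3), and (C5) and (C6) are (A4) and (A5). His (C7) requires the averaged functions, here the monomials $z(v)$, to be bounded. No nonconstant monomial is bounded on $\Re^p$, so we read this as boundedness on the range of the responses. Then (A2) follows from Pratt's lemma, with a multiple of $f(t,v)$ as majorant. Condition (A2) also covers unbounded responses, provided that the moments $\mu_{2\alpha_m}$ appearing in $V$ are finite and continuous at $x$. Conditions (C2) and (C8) are not needed.

**Lemma 1:** *Assume (A1)–(A6), and let $H$ be the vector with the five blocks $1/r,\ T,\ T^2,\ TR,\ R$. Then*

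$$S(H)\xrightarrow{\mathcal L}\big(f_0,\ \ d^{1/2}\kappa f_X^{(1)}(x),\ \ \kappa f_0,\ \ 0,\ \ W\big),\qquad W\sim\mathcal N\big(c_Bf_0\,\mu^{(2)}(x),\ c_Vf_0\Sigma\big).$$

*Proof.* Constants $C$ do not depend on $n$ or on the observation. By (A4), $r\to\infty$ and $\tau\to d^{1/2}$. Since $R=Z-\mu(x)-\tau\mu^{(1)}(x)T$, it follows that

$$|H|\le C(1+T^2)(1+|Z|).\tag{8}$$

By (A3),

$$e(s):=\mu(x+s)-\mu(x)-s\mu^{(1)}(x)=\tfrac12s^2\mu^{(2)}(x)+o(s^2).$$

Choose $\eta>0$ so that $q(x+s)\le C$ and $|e(s)|\le Cs^2$ for $|s|\le\eta$.

If $|X-x|>\eta$, then $|T|$ is bounded away from zero, so $r(1+T^2)\le CrT^2=Cb^{-2}(X-x)^2$. By (6) and (8), such observations contribute $o_p(1)$ to $S(H)$. We may therefore set $H=0$ when $|X-x|>\eta$. Accordingly, in the integrals below we set $f(t,v)$, $f_X(t)$ and $q(t)$ to zero for $|t-x|>\eta$.

*The mean.* Substituting $X=x+bu$ and using $nb=r^2$ gives

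$$ES(H)=\int K(u)\,\big(1,\ \ r^{1/2}u,\ \ u^2,\ \ r^{1/2}u\,e(bu),\ \ r\,e(bu)\big)\,f_X(x+bu)\,du.$$

Since $\int uK(u)\,du=0$, in the second block we may replace $f_X(x+bu)$ by $f_X(x+bu)-f_0$. This difference is at most $Cb|u|$ in absolute value, because $f_X$ is now bounded and is differentiable at $x$. Also, $r^{1/2}b=\tau$ is bounded, and $|e(s)|\le C\min(|s|,s^2)$ for $|s|\le\eta$. Thus all five integrands are bounded by $C(1+u^2)K(u)$. Their pointwise limits are

$$K(u)\,\big(f_0,\ \ d^{1/2}f_X^{(1)}(x)\,u^2,\ \ f_0u^2,\ \ 0,\ \ \tfrac12df_0\,\mu^{(2)}(x)\,u^2\big).$$

By dominated convergence, $ES(H)$ tends to the mean $M$ of the asserted limit.

*The characteristic function.* Fix $\theta\in\Re^{2k+3}$, with last block $\theta_5\in\Re^k$. Put

$$\xi=r^{-1}K(U)\,\theta^\top H,\qquad \rho(s)=\exp(\mathrm is)-1-\mathrm is.$$

Then $\theta^\top S(H)=\sum_i\xi_i$, and by independence

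$$E\exp\{\mathrm i\theta^\top S(H)\}=\Big[1+\frac{\mathrm i\theta^\top ES(H)+nE\rho(\xi)}{n}\Big]^n.\tag{9}$$

Regarding $\xi$ as a function of $(U,Y)=(u,v)$, we have

$$nE\rho(\xi)=\iint r^2\rho(\xi)\,f(x+bu,v)\,dv\,du.$$

For fixed $(u,v)$, both $T=u/r^{1/2}$ and $X-x=bu$ tend to zero, so $H\to(0,0,0,0,z(v)-\mu(x))$. As $\rho(s)=-s^2/2+o(s^2)$ near zero,

$$r^2\rho(\xi)\to-\tfrac12K^2(u)\,\big[\theta_5^\top\{z(v)-\mu(x)\}\big]^2.$$

To dominate the integrand, use $|\rho(s)|\le s^2/2$ where $|T|\le1$, and $|\rho(s)|\le2|s|$ where $|T|>1$. By (8), the first bound gives $r^2|\rho(\xi)|\le CK^2(u)\{1+|z(v)|\}^2$, and the second gives $r^2|\rho(\xi)|\le CrT^2K(u)\{1+|z(v)|\}$. Since $rT^2=u^2$, in both cases

$$r^2|\rho(\xi)|\,f(x+bu,v)\le C\{K^2(u)+u^2K(u)\}\{1+|z(v)|^2\}\,f(x+bu,v).$$

The right side converges pointwise by (A1). Its integral is $C\int\{K^2(u)+u^2K(u)\}\,q(x+bu)\,du$. Because $q$ is bounded and continuous at $x$, this tends to $C(c_V+\kappa)q(x)$, which is the integral of the pointwise limit. Pratt's lemma now yields

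$$nE\rho(\xi)\to-\tfrac12c_Vf_0\,\theta_5^\top\Sigma\theta_5.$$

Hence (9) converges to $\exp(\mathrm i\theta^\top M-\tfrac12c_Vf_0\,\theta_5^\top\Sigma\theta_5)$, the characteristic function of the asserted limit. Lévy's continuity theorem completes the proof. ∎

### 5.2. *Proof of Theorem 1*

By Lemma 1, the coefficient matrix of (4) converges in probability to

$$\begin{pmatrix}f_0&d^{1/2}\kappa f_X^{(1)}(x)\\0&\kappa f_0\end{pmatrix},$$

and the right sides converge in distribution to $(W,0)$. This matrix is invertible, since $f_0>0$ and every probability density $K$ has $\kappa>0$. So (4) has a unique solution with probability tending to one, and Slutsky's theorem gives

$$A\xrightarrow{\mathcal L}W/f_0\sim\mathcal N\big(c_B\,\mu^{(2)}(x),\ c_V\Sigma/f_0\big),\qquad L\xrightarrow{p}0.\tag{10}$$

In particular $\hat\mu\xrightarrow{p}\mu(x)$, so the estimators (3) are defined with probability tending to one. Differentiability of $G$ gives $r\{\hat g(x)-g(x)\}=\gamma^\top A+o_p(1)$, and the theorem follows. ∎

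### 5.3. *Proof of Theorem 2*

By (5) and Lemma 1, $s_x^2/b^2=D/S(1/r)^2\xrightarrow{p}\kappa$. By (10), $\tau\hat\delta=L+\tau\mu^{(1)}(x)\xrightarrow{p}d^{1/2}\mu^{(1)}(x)$. Since $rb^2=\tau^2$ and $\nabla^2G$ is continuous,

$$r\hat\Delta=\frac{s_x^2}{2b^2}\,(\tau\hat\delta)^\top\nabla^2G(\hat\mu)\,(\tau\hat\delta)\xrightarrow{p}c_B\,\mu^{(1)}(x)^\top\nabla^2G\{\mu(x)\}\,\mu^{(1)}(x).$$

By Slutsky's theorem this constant is added to the limit in Theorem 1. The variance remains $V$, and by (7) the mean becomes $c_Bg^{(2)}(x)$. ∎

*Remark.* The statement $L\xrightarrow{p}0$ takes the place of eq. (33) in Müller (2007). That equation asserts a slope error of order $o_p\{(nb)^{-1/2}\}$, which is too strong in general, since the slope typically fluctuates on the scale $(nb^3)^{-1/2}$ [Hallin, Lu and Tran (2004), Theorem 3.1]. For $d>0$, our statement is just consistency of the slope. For $d=0$ it is weaker than consistency, which is why the proof also covers bandwidths for which $nb^3$ stays bounded.
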